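# Observable Chaos in No-Swap-Regret Learning: Physical Measures of Replicator Dynamics in Normal-Form Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Continuous-time replicator dynamics in a normal-form game preserves volume, which suggests that it cannot have chaotic attractors. Piliouras, Gemp, Liu and Marris recently showed that chaos can coexist with bounded swap regret, but their chaos occupies a null set of initial conditions. We prove that chaos can be the typical outcome. Our games have two actions per agent, so every agent has bounded swap regret. They have many agents and non-generic payoffs.

First, for every $\varepsilon>0$ we construct a polymatrix game in which a uniformly random initial condition lies, with probability at least $1-\varepsilon$, on an invariant manifold carrying an Anosov flow, while time averages converge to a Nash equilibrium. Second, we construct a game with a single Anosov attractor, in the measure-theoretic sense, whose physical measure has positive entropy and a basin of measure at least $1-\varepsilon$. More generally, every smooth volume-preserving flow on a closed, connected, stably parallelizable manifold occurs, after an arbitrarily small perturbation, on an invariant set with such a basin. Finally, we show that the agents can track any polynomial flow on a bounded forward-invariant region, dissipative or not, on a logarithmic time scale. Convergence in these constructions is polynomial, and we prove that faster convergence has probability zero.

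## 1 Introduction

Regret guarantees describe the empirical distribution of play and say little about the trajectory that produces it. Piliouras, Gemp, Liu and Marris [2026] make this point with a six-agent game in which replicator dynamics has bounded swap regret and is chaotic. They propose to evaluate games through *physical measures*, the invariant measures that describe the statistics of a positive-measure set of initial conditions.

Their chaotic set is not physical. It lies on the submanifold where three agents exactly mirror the other three, and their simulations show nearby trajectories leaving it. There is a structural reason to expect this. An agent's payoff vector does not depend on her own strategy, so replicator dynamics preserves volume in logit coordinates [Eshel and Akin 1983]. In particular, every asymptotically stable set contains a pure profile [Flokas et al. 2020].

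This leaves a basic question for the program. *Can a physical measure of replicator dynamics in a normal-form game be chaotic, and what else can attract a positive-measure set of trajectories?* If chaos were confined to null sets, an average-case analysis could ignore it, as it ignores strict saddles.

**Our Contributions.** We show that it cannot be ignored. All results concern continuous-time replicator dynamics with two actions per agent. Probabilities refer to the uniform prior on the whole strategy space, with no symmetry imposed.

**Typical Chaos in Polymatrix Games (Theorem 1):** There are polymatrix games in which, with probability at least $1-\varepsilon$, the trajectory is an orbit of an Anosov flow and its time average converges to a fully mixed Nash equilibrium. The phenomenon of Piliouras et al. can thus be made to occur with probability close to one.

**Chaotic Physical Measures (Theorems 2 and 3):** Every smooth volume-preserving flow on a closed, connected, stably parallelizable manifold can be approximated on an invariant set that attracts a $1-\varepsilon$ fraction of all initial conditions. Applied to a geodesic flow, this gives a physical measure of positive entropy.

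**Dissipation on a Logarithmic Clock (Theorems 4 and 5):** With probability at least $1-\varepsilon$, the agents can be made to track an orbit of any polynomial vector field in a bounded forward-invariant region, with time slowed to $\Theta(\log t)$. Volume preservation does impose a speed limit: almost no trajectory approaches a lower-dimensional set of mixed states faster than polynomially.

The payoffs in our games satisfy exact algebraic relations. We do not claim that the conclusions survive payoff perturbations, and we do not bound the number of agents.

## 2 Background

### Game Theory

A *binary game* has $N$ agents, each with actions $0$ and $1$. Let $x_i$ be the probability that agent $i$ plays $1$, and let
$$P_i(x)=u_i(1,x_{-i})-u_i(0,x_{-i})$$
be her payoff difference. The polynomial $P_i$ is affine in each variable and does not involve $x_i$. We call any such family *admissible*. Every admissible family comes from a game: pay $P_i$ for action $1$ and zero for action $0$. If all $P_i$ are affine, this is a *polymatrix* game.

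### Online Learning and Regret Minimization

Write $\ell(z)=\log(1+e^z)$ and $\sigma=\ell'$. The *logit* $z_i$ is defined by $x_i=\sigma(z_i)$, and we put $m_i=\ell(z_i)=-\log(1-x_i)$. Replicator dynamics has three equivalent forms:
$$\dot x_i=x_i(1-x_i)P_i,\qquad \dot z_i=P_i,\qquad \dot m_i=x_iP_i .$$
The second has zero divergence. We will use that $x_i\le m_i\le 2x_i$ when $x_i\le 1/2$.

The gains from the two possible swaps are
$$\int_0^T(1-x_i)P_i\,dt=\log\frac{x_i(T)}{x_i(0)},\qquad -\int_0^Tx_iP_i\,dt=\log\frac{1-x_i(T)}{1-x_i(0)} .$$
Swap regret is therefore at most $-\log\big(x_i(0)(1-x_i(0))\big)$ for all $T$. As Piliouras et al. [2026] observe, every interior trajectory of a binary game yields an $O(1/T)$-approximate correlated equilibrium. This applies to all games below.

### Dynamical Systems

A flow is *conservative* if it preserves a smooth volume. A flow on a closed manifold is *Anosov* if the tangent bundle splits invariantly into the flow direction, a uniformly contracted bundle $E^s$ and a uniformly expanded bundle $E^u$. A trajectory *equidistributes* to $\mu$ if its time averages converge weakly to $\mu$. The measure $\mu$ is *physical* if this happens on a set of positive Lebesgue measure.

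We use four published results. Here $h_\nu$ is the entropy of the time-one map, and $J^u$ is its Jacobian along $E^u$.

- **(F1)** The geodesic flow of a closed hyperbolic surface is Anosov. Anosov vector fields form a $C^1$-open set. A smooth conservative Anosov flow on a connected manifold is ergodic [Anosov 1967].
- **(F2)** For such a conservative flow, the normalized volume $\mu$ has $h_\mu=\int\log J^u\,d\mu>0$. No other invariant probability measure $\nu$ has $h_\nu\ge\int\log J^u\,d\nu$ [Bowen and Ruelle 1975].
- **(F3)** Let $f$ be a $C^1$ diffeomorphism of a closed manifold. Let $\Lambda$ be a compact invariant set with a dominated splitting $E^{cs}\oplus E^u$ of the ambient tangent bundle, with $E^u$ uniformly expanded. For Lebesgue-almost every point whose orbit converges to $\Lambda$, every limit $\nu$ of its empirical measures satisfies $h_\nu(f)\ge\int\log J^u\,d\nu$ [Crovisier, Yang and Zhang 2020].
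- **(F4)** The closed non-orientable surface of Euler characteristic $-4$ has a Lagrangian embedding in $\mathbb R^4$ [Givental 1986]. A neighborhood of a closed Lagrangian submanifold is symplectomorphic to a neighborhood of the zero section of its cotangent bundle [Weinstein 1971].

## 3 Typical Chaos in Polymatrix Games

**Theorem 1 (Typical Anosov Chaos).** *For every $\varepsilon>0$ there are a binary polymatrix game and an open set $O$ of initial conditions, of Lebesgue measure at least $1-\varepsilon$, with the following properties.*

1. *Every trajectory from $O$ lies on a compact invariant three-manifold of fully mixed states, on which replicator dynamics is a conservative Anosov flow.*
2. *Almost every trajectory from $O$ equidistributes to the invariant volume of its manifold, and its time average converges to a fully mixed Nash equilibrium.*

The proof (Appendix A) reads the game as a one-layer neural network that computes a Hamiltonian on $\mathbb R^4$. Each agent is a neuron, and her initial logit is its bias. Changing the initial condition changes the Hamiltonian, but the dynamics remains exactly Hamiltonian, so an Anosov energy level persists. With many neurons, the random Hamiltonian concentrates around one that we choose.

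## 4 Attractors Despite Volume Preservation

In Theorem 1, different initial conditions lie on different manifolds, so none of these manifolds carries a physical measure. To obtain one, the quantities that label the manifolds must be driven to common values by agents who themselves follow replicator dynamics.

A manifold is *stably parallelizable* if it embeds in some Euclidean space with trivial normal bundle. Examples include spheres, tori and all orientable manifolds of dimension at most three.

**Theorem 2 (Universality for Conservative Flows).** *Let $V$ be a smooth conservative vector field on a closed, connected, stably parallelizable manifold $M$ of positive dimension. For every $r\ge1$ and $\varepsilon>0$ there are a binary game, a number $\beta>0$ and an invariant submanifold $\Lambda\cong M$ of the strategy space such that:*

1. *Replicator dynamics on $\Lambda$ is conservative and, under the identification with $M$, is within $\varepsilon$ of $V$ in the $C^r$ norm.*
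2. *On an open set of initial conditions of Lebesgue measure at least $1-\varepsilon$, we have $\operatorname{dist}(x(t),\Lambda)=O(t^{-\beta})$.*

**Theorem 3 (A Chaotic Physical Measure).** *For every $\varepsilon>0$ there are a binary game, a compact invariant three-manifold $\Lambda$ carrying an Anosov flow with smooth invariant probability measure $\mu$, and an open set $O$ of Lebesgue measure at least $1-\varepsilon$ such that:*

1. *Every trajectory from $O$ converges to $\Lambda$ and has a positive Lyapunov exponent.*
2. *Almost every trajectory from $O$ equidistributes to $\mu$.*

*In particular, $\mu$ is a physical measure of positive entropy.*

The proofs are in Appendix B. For each conserved quantity $U_j$ we add two *wall agents*. A wall gains from action $1$ when $\pm U_j$ exceeds a threshold, and playing that action pushes $U_j$ back. Seven further agents lower the threshold slowly to zero. The walls' logits spread over ever longer intervals, and this absorbs the volume lost in the other coordinates. The physical analogue is a gas that cools as its container expands.

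**Remark.** The set $\Lambda$ lies in a face of the strategy space, because the auxiliary agents converge to action $0$. In Theorem 3 it is an attractor in the sense of Milnor [1985]. It is not asymptotically stable, which is consistent with Flokas et al. [2020].

## 5 Dissipation on a Logarithmic Clock

The same mechanism keeps copies of an agent synchronized. An agent can then respond to her own strategy through her copies, which permits dissipative motion at a decaying speed.

**Theorem 4 (Universality in Logarithmic Time).** *Let $f$ be a polynomial vector field on $\mathbb R^n$ with flow $\varphi$, and let $W\subset(1/3,2/3)^n$ be nonempty, open and forward invariant. For every $\varepsilon>0$ there is a binary game with the following property. For each initial condition in an open set of Lebesgue measure at least $1-\varepsilon$, there are $y\in W$ and an increasing function $\tau(t)=\Theta(\log t)$ such that*
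$$\big|(x_1(t),\dots,x_n(t))-\varphi_{\tau(t)}(y)\big|=O(e^{-\tau(t)}).$$

Any bounded region can be rescaled into $(1/3,2/3)^n$. For example, three agents can be made to converge to the global attractor of the Lorenz equations. The theorem makes no claim about the distribution of $y$.

**Theorem 5 (The Speed Limit).** *Consider any binary game with $N$ agents. Let $n\le N$, and let $A\subset(0,1)^n$ be a compact set whose $r$-neighborhood has volume $O(r^c)$ as $r\to0$, for some $c>0$. For almost every initial condition and all sufficiently large integers $t$,*
$$\operatorname{dist}\big((x_1(t),\dots,x_n(t)),A\big)\ge t^{-(N-n+2)/c}.$$

The proofs are in Appendix C. Apply Theorem 5 to the agents who mix on $\Lambda$. It shows that the convergence in Theorems 2 and 3 cannot be made faster than polynomial. Similarly, if $W$ lies in the basin of an exponentially stable equilibrium of $f$, the error bound of Theorem 4 forces $\tau(t)=O(\log t)$ almost surely. The logarithmic clock is therefore necessary for tracking with that accuracy.

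## 6 Related Work

### 6.1 Chaos and Universality in Game Dynamics

Sato, Akiyama and Farmer [2002] gave numerical evidence of chaos for two agents playing Rock-Paper-Scissors. Peixe and Rodrigues [2022] found strange attractors in a polymatrix replicator whose populations interact with themselves, so that volume need not be preserved. Andrade, Frongillo and Piliouras [2021] approximated arbitrary flows, over finite horizons, on invariant submanifolds of single-population replicator dynamics.

Systems with self-interaction appear in normal-form games on symmetric submanifolds. This is how Piliouras et al. [2026, Theorem 11] obtain the result closest to ours, and our copies extend their mirroring. We know of no earlier proof of positive entropy on a positive-measure set of initial conditions for continuous-time replicator dynamics in a normal-form game.

Discrete-time learning can be chaotic because of its step size [Palaiopanos, Panageas and Piliouras 2017]. Bielawski et al. [2026] study natural invariant measures in that setting, where volume preservation is not an obstacle.

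### 6.2 Volume Preservation and Sources of the Techniques

Flokas et al. [2020] extend volume preservation to follow-the-regularized-leader and ask which invariant structures can be stable limits. Our results address the measure-theoretic version of that question for replicator dynamics. Hirota [2026] proves that certain exceptional sets are null by comparing exponentially thin sets with polynomial growth of the remaining logits. Theorem 5 uses the same comparison.

Hamiltonian structure in games is studied by Hofbauer [1996] and by Bailey and Piliouras [2019]. The determinant form of our vector fields is due to Nambu [1973], and the density arguments are standard for neural networks [Pinkus 1999]. Our clock is a variant of the cyclic competition of May and Leonard [1975], without self-interaction. The Anosov energy level in $\mathbb R^4$ is a direct consequence of (F4), and we claim no novelty for it.

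## 7 Conclusion

For replicator dynamics in binary games, we have shown three things.

1. **Chaos can be typical.** Bounded swap regret and a uniformly random start do not exclude it, even with pairwise interactions.
2. **Physical measures can be chaotic.** A solution concept built on them, and meant for all games, must allow positive entropy.
3. **Volume preservation limits the speed of attraction.** Convergence to lower-dimensional sets of mixed states is possible, but only at polynomial rates.

We leave open whether positive entropy can occur with positive probability throughout an open set of games, and whether two agents suffice.

## A Proof of Theorem 1

Let $\mathbb J$ be the standard symplectic matrix on $\mathbb R^4$.

*Step 1: An Anosov energy level.* Give the surface in (F4) a hyperbolic metric. Its cotangent circle bundle of small radius embeds in $\mathbb R^4$ as a connected hypersurface $\Sigma_0$. It is the regular zero level of a function $H_0$ defined near it, namely kinetic energy minus a constant. The flow of $\mathbb J\nabla H_0$ on $\Sigma_0$ is a geodesic flow.

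If a function is $C^2$-close to $H_0$ on a compact tubular neighborhood, its zero level there is a graph over $\Sigma_0$. The induced vector field is $C^1$-close to the original one, so it is Anosov by (F1). It is conservative because it is Hamiltonian.

*Step 2: A linear plus an even function.* Choose a point of $\Sigma_0$ of maximal norm and translate it to the origin. Then $\Sigma_0$ lies in a ball, with center $p$, whose boundary contains $0$. Thus $p\cdot w\ge|w|^2/2$ on $\Sigma_0$.

Let $T$ be the second-order Taylor polynomial of $H_0$ at $0$. Let $\chi$ be a bump function equal to $1$ on the unit ball, and put
$$H=H_0-\chi(w/r)\,(H_0-T).$$
Then $\|H-H_0\|_{C^2}=O(r)$, and $|H-H_0|=O(|w|^3)$ uniformly in $r$. For small $r$, the zero level $\Sigma$ of $H$ is Anosov, contains $0$, and satisfies $p\cdot w\ge|w|^2/4$. Hence $\Sigma\cap(-\Sigma)=\{0\}$.

A thin neighborhood of $\Sigma$ therefore meets its reflection only inside $\{|w|<r\}$, where $H-\nabla H(0)\cdot w$ is even. Reflecting and cutting off, we obtain a smooth even function $E$ on $\mathbb R^4$ such that $H=\nabla H(0)\cdot w+E$ on a compact tubular neighborhood $\mathcal N$ of $\Sigma$.

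*Step 3: Approximation in expectation.* Let $\xi$ be the logit of a uniform random variable. It has the symmetric density $\sigma'$. Since $\ell(y)-\ell(-y)=y$, the function
$$\psi(y)=\mathbb E\,\ell(y+\xi)-y/2$$
is even. The Fourier transform of $\psi''=\sigma'*\sigma'$ is $(\pi s/\sinh\pi s)^2>0$, so $\psi^{(2k)}(0)\neq0$ for all $k\ge1$.

Differentiating $\psi(a\cdot w)$ in $a$ at $a=0$ shows that every monomial of even degree lies in the $C^2(\mathcal N)$-closure of the span of the constants and the functions $\psi(a\cdot w)$. Hence $E$ lies in this closure. As $H(0)=0$, we can approximate $H$ arbitrarily well in $C^2(\mathcal N)$ by
$$\bar H(w)=b\cdot w+\sum_j c_j\,\mathbb E\big[\ell(a_j\cdot w+\xi)-\ell(\xi)\big].$$
Adding terms with $c_j=0$, we may assume that the $a_j$ span $\mathbb R^4$.

*Step 4: The game.* For each $j$ create $R$ agents $(j,1),\dots,(j,R)$, and set
$$g(x)=b+\sum_{j,i}\frac{c_j}{R}\,x_{j,i}\,a_j,\qquad P_{j,i}(x)=a_j\cdot\mathbb J g(x).$$
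These functions are affine. They are admissible because $a_j\cdot\mathbb Ja_j=0$.

From initial logits $\boldsymbol\xi=(\xi_{j,i})$, the solution is $z_{j,i}(t)=\xi_{j,i}+a_j\cdot w(t)$. Here $w(0)=0$ and $\dot w=\mathbb J\nabla H_{\boldsymbol\xi}(w)$, where
$$H_{\boldsymbol\xi}(w)=b\cdot w+\sum_{j,i}\frac{c_j}{R}\big[\ell(a_j\cdot w+\xi_{j,i})-\ell(\xi_{j,i})\big].$$
The brackets and their first three derivatives are bounded on $\mathcal N$, uniformly in $\boldsymbol\xi$. The law of large numbers on a finite net gives $H_{\boldsymbol\xi}\to\bar H$ in $C^2(\mathcal N)$, in probability, as $R\to\infty$.

Choose $\eta$ so that the perturbation argument of Step 1 applies within distance $\eta$ of $H$, and let $O=\{\|H_{\boldsymbol\xi}-H\|_{C^2(\mathcal N)}<\eta\}$. For a good approximation $\bar H$ and large $R$, this open set has measure at least $1-\varepsilon$. Since $H_{\boldsymbol\xi}(0)=0$ and the map $w\mapsto z$ is an affine embedding, part 1 follows.

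*Step 5: Time averages.* Let $A$ be the linear map $w\mapsto(a_j\cdot w)_{j,i}$, and let $A^+$ be a left inverse. The manifolds of part 1 are regular components of level sets of
$$z\mapsto\Big(z\bmod\operatorname{im}A,\ \ b\cdot A^+z+\sum_{j,i}\frac{c_j}{R}\,\ell(z_{j,i})\Big).$$
Each is ergodic by (F1), so Fubini's theorem gives equidistribution almost everywhere in $O$. The time average then converges to a fully mixed state $\bar x$. The logits are bounded and $P$ is affine, so $P(\bar x)=\lim_{T\to\infty}(z(T)-z(0))/T=0$. Thus $\bar x$ is a Nash equilibrium. ∎

## B Proofs of Claims in Section 4

An *$\eta$-disturbed solution from time $t_0$* is a solution of $\dot z=P(x)+\zeta(t)$, where $\zeta$ is piecewise continuous and $\|\zeta(t)\|_\infty\le\eta e^{-(t-t_0)}$. A property *holds robustly* if there are $t_0$, $\eta>0$ and a nonempty open set of interior states such that every $\eta$-disturbed solution starting in that set at time $t_0$ has the property. Throughout, $|\cdot|$ is the Euclidean norm.

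### B.1 Three Auxiliary Lemmas

**Lemma 1 (Reset).** *Suppose a property holds robustly in a binary game, and let $\varepsilon>0$. One can add agents so that, on an open set of initial conditions of measure at least $1-\varepsilon$, the original agents have the property after a shift of time, and the new agents converge exponentially to action $0$. When all new agents play $0$, the original payoff differences are unchanged and those of the new agents are negative.*

*Proof.* Choose a state $z^*$ and $\eta>0$ such that the property holds for all $\eta$-disturbed solutions starting within $\eta$ of $z^*$ in the maximum norm. Choose $A$ so that all original logits start in $(-A,A)$ with probability at least $1-\varepsilon/3$. For each original agent $i$, choose a step function
$$h_i(x)=h_{i,0}+\sum_c h_{i,c}\,\mathbf 1[x>q_c]$$
within $\eta/4$ of $z_i^*-\sigma^{-1}(x)$ on $[\sigma(-A),\sigma(A)]$. Let $B$ bound all $|h_i|$.

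For a large parameter $K$, add the following agents:

- $R$ timers, each with payoff difference $-K$;
- a gate $g$, with payoff difference $-K^2$;
- comparators $(i,c)$, with payoff difference $K^3x_g(x_i-q_c)-1$.

Add to $P_i$ the term
$$\zeta_i=\frac KR\Big(\sum_{\text{timers }r}x_r\Big)\Big(h_{i,0}+\sum_c h_{i,c}\,x_{i,c}\Big).$$
The resulting family is admissible.

The variables $m_r(0)$ are independent exponentials of mean one. Choose $R$ so that their average $\bar m$ satisfies $|\bar m-1|<\eta/(4B)$ with probability at least $1-\varepsilon/3$. Then choose $A'$ and $\kappa>0$ so that, with probability at least $1-\varepsilon/3$, all new logits start in $(-A',A')$ and all $|x_i(0)-q_c|$ exceed $\kappa$. The following estimates hold uniformly on the intersection of these three open events as $K\to\infty$.

We have $|x_i(t)-x_i(0)|=O(Kt)$ and $x_g(t)=O(e^{-K^2t})$. Also $K^2\int_0^tx_g=m_g(0)-m_g(t)$. For $t\le1$ it follows that
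$$z_{i,c}(t)=K\,(x_i(0)-q_c)\,(m_g(0)-m_g(t))+O(1).$$
Thus $x_{i,c}(t)=\mathbf 1[x_i(0)>q_c]+o(1)$ on $[K^{-3/2},1]$.

For each timer, $K\int_0^\infty x_r=m_r(0)$, and all but $o(1)$ of this integral comes from $[K^{-3/2},K^{-1/2}]$. At time $t_1=K^{-1/2}$ we therefore have
$$z_i(t_1)=z_i(0)+\bar m\,h_i(x_i(0))+o(1),$$
which is within $\eta$ of $z_i^*$ for large $K$. For $t\ge t_1$ and large $K$, we have $|\zeta_i|=O(Ke^{-Kt})\le\eta e^{-(t-t_1)}$. Finally, every new logit tends to $-\infty$ linearly. ∎

**Lemma 2 (Clock).** *There are a six-agent binary game, a polynomial $\rho$ that is affine in each variable, and $c>0$ with the following property. For every $t_0\ge1$, the bounds*
$$\max_a x_a(t)=O(t^{-1/2}),\qquad c/t\le\rho(x(t))\le1/t\qquad(t\ge t_0)$$
*hold robustly from time $t_0$. The payoff differences and $\rho$ vanish at $x=0$.*

*Proof.* It suffices to treat $t_0=1$. For later $t_0$, transport the open set by the undisturbed flow and shrink $\eta$.

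Take three agents $a\in\mathbb Z/3$ with $P_a=x_{a-1}-2x_{a+1}$. Put $y_a=-z_a$ and
$$X=\sum_a x_a,\qquad S=\sum_a m_a,\qquad F=\sum_a x_ax_{a+1},\qquad Z(t)=Z_0+\int_1^tX,$$
where $Z_0=\sum_a y_a(1)$. Start in the open set $1/4<S<1/2$, $Z_*<Z_0<2Z_*$, with $Z_*$ large, and take $\eta=1/Z_*$. Implied constants in $O(\cdot)$ below are absolute.

We have $\dot S=-F+O(\|\zeta\|)$ and $|\sum_a y_a-Z|\le3\eta$. Hence $S<\log2$ at all times, so $y_a>0$ and $X\le S\le2X$. Also $Z\le Z_0+t$, so $\int Z\|\zeta\|=O(1)$.

Define
$$G=\sum_a m_a\,(2y_{a+1}+y_{a-1}).$$
Since $m_ay_a\le1/e$, we have $SZ-2\le G\le2SZ+1$. Direct differentiation gives
$$\dot G=\sum_a x_ax_{a+1}(y_a-4y_{a+1})+\sum_a m_a(4x_{a-1}-x_{a+1})+O(Z\|\zeta\|).$$
If $y_a>3\log Z$, then $x_ay_a\le2Z^{-2}$. Splitting the first sum accordingly,
$$|\dot G|=O\big(F\log Z+\dot Z/Z^2+Z\|\zeta\|\big).$$

As long as $SZ\le2Z_0$, integration by parts gives
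$$\int_1^tF\log Z\le S(1)\log Z_0+\int_1^t\frac{S\dot Z}{Z}+O(1)\le\log Z_0+O(1).$$
Thus $G(t)=G(1)+O(\log Z_0)$, where $Z_0/4-2\le G(1)\le Z_0+1$. For large $Z_*$ this gives $Z_0/10\le SZ\le3Z_0/2$. By continuity these bounds hold forever.

Since $\frac{d}{dt}Z^2=2XZ$, we obtain $Z\asymp t^{1/2}$ and $X\asymp t^{-1/2}$, with constants depending only on $Z_*$. Take two disjoint copies of this game, and let $\rho$ be a small multiple of the product of their functions $X$. ∎

The next lemma is the central estimate. For $k\ge1$ put
$$\theta=\frac1{100k},\qquad\lambda=\frac{\theta}{60k},\qquad\gamma=\frac{\lambda}{100k}.$$
Walls are indexed by $p=(j,\varsigma)$, with $1\le j\le k$ and $\varsigma=\pm1$. The standard basis of $\mathbb R^k$ is $e_1,\dots,e_k$.

**Lemma 3 (Cooling).** *Let $U\in\mathbb R^k$, $\delta\in(0,1]$ and the logits $z_p$ be locally Lipschitz functions on $[t_0,T)$, with $0\le-\dot\delta\le\gamma\delta/t$. Suppose that, at almost every time when $\|U\|_\infty\le2\delta$,*
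$$\big|\dot z_p-(\varsigma U_j-\delta)\big|\le\frac{\theta\delta}4,\qquad\dot U=-\sum_p\varsigma\,x_p\,b_j(t)+q(t),$$
*where $|b_j-e_j|\le\theta/4$ and $|q|\le\gamma\delta/t$. Suppose that at time $t_0$,*
$$\|U\|_\infty<\delta/2,\qquad\sum_pm_p<\delta^2/20,\qquad t_0\delta>1+\max_p|z_p|.$$
*Then $\|U\|_\infty\le5\delta/4$ and $\sum_pm_p\le\delta^2/16$ on $[t_0,T)$.*

*Proof.* Define
$$f_p=(\varsigma U_j/\delta-1+\theta)_+,\qquad v=\sum_pf_p^2+\delta^{-2}\sum_pm_p,\qquad\Pi=\sum_px_p .$$
We work on the maximal initial interval on which $v\le1/16$. Both conclusions hold there, so it suffices to show that $v\le1/20$ on this interval.

*Step 1: Active walls decrease $v$.* Put $\phi_j=f_{j,+}-f_{j,-}$. At most one of the two terms is nonzero, so $|\phi|^2=\sum_p f_p^2\le1/16$. Moreover $\frac{d}{dt}|\phi|^2=2\phi\cdot\frac{d}{dt}(U/\delta)$.

In $\dot v$, the terms containing $q$ or $\dot\delta$ sum to at most $2k\gamma/t$. The coefficient of $x_p/\delta$ is at most
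$$\varsigma U_j/\delta-1-2\varsigma\phi_j+\theta/2 .$$
If $\varsigma\phi_j\ge0$, then $\varsigma U_j/\delta-1\le\varsigma\phi_j-\theta$. If $\varsigma\phi_j<0$, then $\varsigma U_j<0$ and $-2\varsigma\phi_j\le1/2$. In both cases the coefficient is at most $-\theta/2$. Hence
$$\dot v\le-\frac{\theta\,\Pi}{2\delta}+\frac{2k\gamma}{t}.\tag{1}$$

*Step 2: A persistent error activates a wall.* We have $\frac{d}{dt}(t\delta)\ge\delta/2$. Thus $t\delta$ is increasing, $t\delta>1$, and $\int_{t_0}^t\delta\le2t\delta$. Since $\dot z_p\ge-3\delta$ and $z_p\le0$, the variable $\xi_p=z_p/(t\delta)$ lies in $[-7,0]$. Whenever $f_p>0$,
$$\dot\xi_p\ge\frac{\dot z_p}{t\delta}\ge\frac{f_p-5\theta/4}{t}.$$
We also have $|\dot f_p|\le2\Pi/\delta+3\gamma/t$ and $\sum_p m_p/(\delta^2t)\le2\Pi/\delta$. Therefore $G=\sum_pf_p\xi_p$ lies in $[-7k/4,0]$ and satisfies
$$\dot G\ge\frac{v-k\theta}{t}-\frac{30k\,\Pi}{\delta}-\frac{42k\gamma}{t}.\tag{2}$$

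*Step 3: A barrier.* Let $\Psi=v-\lambda G$, so that $v\le\Psi\le v+\theta$. The terms in $\Pi$ cancel between (1) and (2), leaving
$$t\,\dot\Psi\le-\lambda(v-k\theta)+3k\gamma .$$
If $\Psi\ge1/20$, then $v-k\theta\ge3/100$, and so $\dot\Psi\le0$. Initially $G=0$ and $\Psi<1/20$. Hence $v\le\Psi\le1/20$ throughout. ∎

### B.2 Turning a Level Set into an Attractor

**Proposition 1.** *Consider a binary game with agent set $I$ and first integrals $u=(u_1,\dots,u_h)$ that are rational in $x$, with denominators positive on the open cube. Let $\Lambda_0$ be a compact component of $\{u=0\}$ in the open cube on which $du$ has rank $h$. One can add copies of the agents in $I$, and further auxiliary agents, so that the following holds.*

*Let $\Lambda$ be the set where $x_I\in\Lambda_0$, each copy equals its original, and all auxiliary agents play $0$. Then $\Lambda$ is invariant, it carries the original flow on $\Lambda_0$, and $\operatorname{dist}(x(t),\Lambda)=O(t^{-\beta})$ holds robustly for some $\beta>0$.*

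*Proof. Step 1: Clearing denominators.* Let $Du$ be the Jacobian with respect to the logits. Let $Y_1,\dots,Y_h$ be the columns of $Du^\top(Du\,Du^\top)^{-1}$. They are rational in $x$, with denominators that do not vanish on $\Lambda_0$. Choose a polynomial $Q$ with $0<Q<1$ on $\Lambda_0$ such that $Qu_l$, $QY_l$ and $Q/(x_i(1-x_i))$ are all polynomials. A small multiple of the square of a common denominator works.

Put $\chi=1-(1-Q)^s$, which is divisible by $Q$. Then $\chi u_l$, $\chi Y_l$ and $\chi/(x_i(1-x_i))$ are polynomials of degree less than $R=Cs$, for a fixed integer $C$. Set $k=h+R|I|$. As $s$ grows, $\theta=1/(100k)$ decays like $1/s$, while $\chi-1$ decays exponentially on $\Lambda_0$. Fix $s$ so that $|\chi-1|<\theta/32$ on $\Lambda_0$.

*Step 2: Copies.* Give each $i\in I$ a set of $R$ copies. Call originals and copies *main agents*, and write $i(a)$ for the original of a main agent $a$. For a copy $a$, let $v_a=z_a-z_{i(a)}$. Put $U=(u,Kv)\in\mathbb R^k$, where $K$ is a constant chosen below.

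Let $f(x_I)$ be a polynomial of degree less than $R$, and let $a$ be a main agent. Define $f^{[a]}$ by replacing each power $x_i^n$ with the product over the first $n$ copies of $i$ other than $a$. Then $f^{[a]}$ is affine in each variable and involves neither $a$ nor any original. Moreover $f^{[a]}=f+O(|v|)$.

For each coordinate $j$ of $U$ we define a polynomial $s_j$ and a vector field $B_j$ on the main agents.

- For the coordinate $u_l$, let $s_l=(\chi u_l)^{[o]}$, where $o$ is any original. The component of $B_l$ at a main agent $a$ is $(\chi Y_{l,i(a)})^{[a]}$.
- For a copy $a$ of $i$, let $s_a=K(x_a-x_i)\big(\chi/(x_i(1-x_i))\big)^{[a]}$. The field $B_a$ has component $1/K$ at $a$ and zero elsewhere.

We have $s_l=\chi U_l+O(|U|/K)$ and $s_a=(\chi+O(|v|))\,U_a$, with constants independent of $K$. Where $v=0$, we have $DU\,B_l=\chi e_l$ and $DU\,B_a=e_a$.

Choose $K$ large. Then choose a small compact neighborhood $\mathcal N$ of $\Lambda$ in the main coordinates on which
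$$|s_j-U_j|\le\frac{\theta}{16}\|U\|_\infty,\qquad|DU\,B_j-e_j|\le\frac\theta4,\qquad\operatorname{dist}(\cdot,\Lambda)=O(|U|).\tag{3}$$

*Step 3: The game.* The auxiliary agents are the $2k$ walls, the six agents of Lemma 2, and a threshold agent whose probability of action $1$ we call $\delta$. Set
$$\dot z_a=P_{i(a)}(x_I)-\sum_j(x_{j,+}-x_{j,-})\,B_{j,a},\qquad\dot z_{j,\varsigma}=\varsigma s_j-\delta,\qquad\dot z_\delta=-\frac{\gamma\rho}{2}.$$
This family is admissible. The terms $P_{i(a)}$ conserve $U$. Hence $\Lambda$ is invariant and carries the original flow. Along a disturbed solution, $\dot U$ has the form required in Lemma 3, with $b_j=DU\,B_j$ and $q=DU\,\zeta$.

*Step 4: Initial conditions.* Make the following choices in order.

1. Choose $\delta_0<1/4$ with $4\delta_0<\min_{\partial\mathcal N}\|U\|_\infty$.
2. Start with $\delta\in(\delta_0,2\delta_0)$, and with the main agents in the interior of $\mathcal N$ and $\|U\|_\infty<\delta_0/2$.
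3. Start the wall logits in a bounded open set on which $\sum_p m_p<\delta_0^2/20$.
4. Choose $t_0$ with $t_0\delta_0>1+\max_p|z_p|$ on that set. Start the clock in the open set that Lemma 2 gives for $t_0$.

For small $\eta$ we have $\|\zeta\|_\infty\le\gamma\rho/4$, and therefore
$$\frac{\gamma\rho}{8}\le-\frac{\dot\delta}{\delta}\le\frac\gamma t,\qquad\delta_0(t_0/t)^\gamma\le\delta\le2\delta_0(t_0/t)^{c\gamma/8}.\tag{4}$$
Since $\zeta$ decays exponentially, a smaller $\eta$ also gives $\|\zeta\|_\infty\le\theta\delta/8$ and $|q|\le\gamma\delta/(2t)$ on $\mathcal N$.

By (3), Lemma 3 applies until the main agents leave $\mathcal N$. Its conclusion prevents them from reaching $\partial\mathcal N$, so it applies forever. The claim follows with $\beta=c\gamma/8$. ∎

### B.3 Proof of Theorem 2

Let $d=\dim M$, and let $\Omega$ be the invariant volume form. The $(d-1)$-form $i_V\Omega$ is closed. We build a game to which Proposition 1 applies.

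*Step 1: Writing $V$ with Jacobian determinants.* Since $M$ has trivial normal bundle, it is the regular zero set of smooth functions $H_l$ on a tubular neighborhood in Euclidean space.

Suppose $d\ge2$. The group $H_1(M;\mathbb R)$ is spanned by embedded circles. Their normal bundles are trivial because $M$ is orientable. Projecting a tube around such a circle to its normal disk, and collapsing the rest of $M$ to a point, gives a map $g_\nu:M\to S^{d-1}$. We take it smooth. Let $\omega$ be the standard volume form of the sphere. Then $g_\nu^*\omega$ is Poincaré dual to a nonzero multiple of the circle. Consequently
$$i_V\Omega=\sum_\nu\kappa_\nu\,g_\nu^*\omega+(\text{an exact form})\tag{5}$$
for some constants $\kappa_\nu$. The exact form is a finite sum of wedge products of $d-1$ differentials of functions. If $d=1$, then $i_V\Omega$ is a constant and no maps $g_\nu$ are needed.

Extend each $g_\nu$ to the tubular neighborhood. Add variables $y_\nu\in\mathbb R^d$ and $r_\nu\in\mathbb R$, with equations
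$$y_\nu-r_\nu g_\nu=0,\qquad(|y_\nu|^2-1)/2=0 .$$
Near $r_\nu=1$, all the equations together again define $M$ regularly. Denote all variables by $w\in\mathbb R^n$ and all equations by $H_1,\dots,H_{n-d}$. Multiply one of the original equations by a nonvanishing function so that, along $M$,
$$dw=dH_1\wedge\dots\wedge dH_{n-d}\wedge\Omega .$$
Then $i_V\,dw=\pm\,dH_1\wedge\dots\wedge dH_{n-d}\wedge i_V\Omega$ along $M$.

Substitute (5). In the term indexed by $\nu$, replace $d(|y_\nu|^2/2)\wedge\omega$ by the constant form $dy_{\nu,1}\wedge\dots\wedge dy_{\nu,d}$, which agrees with it on the sphere. This shows that $V$ is the restriction to $M$ of a vector field $X$ of the form
$$a\cdot X=\sum_\mu c_\mu\det\big(a,\nabla\Phi_{\mu,1},\dots,\nabla\Phi_{\mu,n-1}\big)\qquad(a\in\mathbb R^n),\tag{6}$$
with the following property.

$(*)$ For all $l$ and $\mu$, either $H_l$ is one of the $\Phi_{\mu,\cdot}$, or it depends only on coordinate functions that are among the $\Phi_{\mu,\cdot}$.

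Every field of the form (6) is divergence free.

*Step 2: Approximation.* As $b\to-\infty$, the function $e^{-b}\ell(a\cdot w+b)$ converges to $e^{a\cdot w}$ with all derivatives, locally uniformly. Polynomials in $e^{w_1},\dots,e^{w_n}$ approximate smooth functions in $C^{r+1}$ on compact sets. Hence so do linear combinations of the functions $\ell(a\cdot w+b)$ with $a\in\mathbb Z^n$.

Take rational coefficients with a common denominator $L$, and repeat terms. Every $H_l$, and every other non-coordinate function $\Phi$ in (6), is then approximated near $M$ by
$$\tilde\Phi(w)=\frac1L\sum_{i\in I_\Phi}\varsigma_i\,\ell(a_i\cdot w+b_i),\qquad\varsigma_i=\pm1,\quad a_i\in\mathbb Z^n .$$
We take the sets $I_\Phi$ disjoint, and each $\tilde\Phi$ uses only the variables of $\Phi$. Coordinate functions are left unchanged. Let $\tilde X$ be the resulting field (6).

By $(*)$, the field $\tilde X$ conserves all $\tilde H_l$. For good approximations, their common zero set has a regular component $\tilde M$ that is $C^{r+1}$-close to $M$. On $\tilde M$, the field $\tilde X$ is $C^r$-close to $V$. It is conservative there, because it preserves both $dw$ and the $\tilde H_l$.

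*Step 3: The game.* Create an agent for each element of each $I_\Phi$. Add agents $1,\dots,n$ with $a_i=e_i$ and $b_i=0$, and put $w=(z_1,\dots,z_n)$. Let
$$g_\Phi(x)=\frac1L\sum_{i\in I_\Phi}\varsigma_i\,x_i\,a_i ,$$
except that $g_\Phi$ is the constant gradient when $\Phi$ is a coordinate function. Define
$$P_i(x)=\sum_\mu c_\mu\det\big(a_i,\,g_{\Phi_{\mu,1}}(x),\dots,g_{\Phi_{\mu,n-1}}(x)\big).$$
Different columns involve different agents, so $P_i$ is affine in each variable. The coefficient of $x_i$ in $P_i$ vanishes, since it consists of determinants that contain $a_i$ twice. Thus $P$ is admissible.

Since $P_i$ is linear in $a_i$, the quantities $\alpha_i=z_i-a_i\cdot w-b_i$ are conserved. So are the quantities
$$\hat H_l=\frac1L\sum_{i\in I_{H_l}}\varsigma_i\,m_i .$$
Indeed, their derivatives are $\sum_\mu c_\mu\det(g_{H_l},g_{\Phi_{\mu,1}},\dots,g_{\Phi_{\mu,n-1}})$, which vanish by $(*)$.

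On $\{\alpha=0\}$ we have $\dot w=\tilde X(w)$ and $\hat H_l=\tilde H_l(w)$. The first integrals $e^{\alpha_i}-1$, for $i\in\bigcup I_\Phi$, and $e^{L\hat H_l}-1$ are rational in $x$ with positive denominators. The copy of $\tilde M$ in $\{\alpha=0\}$ is a regular component of their common zero set. Proposition 1 followed by Lemma 1 completes the proof. ∎

### B.4 Proof of Theorem 3

Apply Theorem 2 to the geodesic flow on the unit tangent bundle of a closed orientable hyperbolic surface. By (F1), a sufficiently close approximation makes the flow on $\Lambda$ conservative and Anosov. Let $\mu$ be its normalized volume, and let $O$ be the open set from Theorem 2. Cut off the replicator field outside a neighborhood of the cube, and regard it as a field on a large torus. Let $f$ be its time-one map.

*Step 1: A dominated splitting.* Normal coordinates to $\Lambda$ are given by $U$ and the probabilities $x_a$ of the auxiliary agents, including those of Lemma 1. Along $\Lambda$, each such $x_a$ obeys the linearized equation $\dot x_a=P_ax_a$ with $P_a\le0$. The linearization of $\dot U$ is a bounded combination of these $x_a$, because $\dot U=0$ when they all vanish. So the derivative of the flow grows at most linearly on the normal bundle.

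The derivative is bounded on $T\Lambda/E^u$ in forward time. It therefore grows at most polynomially on $\mathbb R^N/E^u$. In the decomposition $E^u\oplus(E^u)^\perp$, write
$$Df=\begin{pmatrix}A&B\\0&C\end{pmatrix},$$
and let $A_j$ and $C_j$ be the $j$-step products. The series
$$-\sum_{j\ge0}A_{j+1}^{-1}\,(B\circ f^j)\,C_j$$
converges uniformly. Its graph is a continuous invariant complement $E^{cs}$ of $E^u$, on which growth is at most polynomial. The splitting $E^{cs}\oplus E^u$ is therefore dominated.

A narrow cone field around $E^u$ is invariant and expanded under an iterate of $f$ on a neighborhood of $\Lambda$. Every trajectory from $O$ eventually stays in this neighborhood, so it has a positive Lyapunov exponent.

*Step 2: Equidistribution.* By (F3), for almost every point of $O$, each limit $\nu$ of the empirical measures of $f$ is supported on $\Lambda$ and satisfies $h_\nu\ge\int\log J^u\,d\nu$. Every limit of the continuous-time averages is obtained by averaging such a $\nu$ along the flow for one unit of time. This averaging changes neither the entropy nor the integral. By (F2), every such limit equals $\mu$, and $h_\mu>0$. ∎

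## C Proofs of Claims in Section 5

### C.1 Proof of Theorem 4

*Step 1: The game.* Use the construction of Proposition 1 with $I=\{1,\dots,n\}$, $P=0$ and $h=0$, and with the box $\mathcal B=[1/4,3/4]^n$ in place of $\Lambda_0$. Then $U=Kv$, and the walls act only on the copies. Let $\mathcal N$ be the set where $x_I\in\mathcal B$ and $|v|$ is at most a small constant. The estimates (3) hold there. In Step 4, take the minimum of $\|U\|_\infty$ only over the part of $\partial\mathcal N$ where $|v|$ equals that constant.

Put
$$g_i=f_i\prod_{j\ne i}x_j(1-x_j),$$
and take $s$ large enough that $R$ exceeds the degree of every $g_i$. Add $\kappa\rho\,g_{i(a)}^{[a]}$ to the payoff difference of each main agent $a$, where $\kappa>0$ is small. The family remains admissible.

The new terms contribute $O(\kappa\rho|U|)$ to $\dot U$. For small $\kappa$, this is at most $\gamma\delta/(2t)$ whenever $\|U\|_\infty\le2\delta$. Thus Lemma 3 and (4) hold as long as $x_I\in\mathcal B$.

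*Step 2: Changing time.* Define $\tau(t_0)=0$ and
$$\dot\tau=\kappa\rho\prod_{j\in I}x_j(1-x_j).$$
While $x_I\in\mathcal B$, we have $\tau=\Theta(\log(t/t_0))$ by Lemma 2. For small $\eta$, we also have
$$\frac{dx_I}{d\tau}=f(x_I)+O(\delta),\qquad\delta\le2\delta_0\,e^{-\gamma\tau/(8\kappa)},$$
where the implied constant does not depend on $\delta_0$. Cut off $f$ outside $\mathcal B$ so that it is smooth and globally $L$-Lipschitz. This does not change its forward orbits in $W$. Choose $\kappa$, before $\delta_0$, so that also $\gamma/(8\kappa)\ge2L+1$.

*Step 3: Tracking an orbit.* The point $y(\tau)=\varphi_{-\tau}(x_I(\tau))$ satisfies
$$|dy/d\tau|=O\big(\delta_0\,e^{-(L+1)\tau}\big).$$
Start $x_I$ in a ball whose closure lies in $W$. For small $\delta_0$, the point $y(\tau)$ stays in a compact subset of $W$. Hence $x_I=\varphi_\tau(y(\tau))$ stays in $W$ and never reaches $\partial\mathcal B$, so the estimates hold forever.

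It follows that $y(\tau)$ converges to some $y\in W$, and
$$|x_I-\varphi_\tau(y)|\le e^{L\tau}\,|y(\tau)-y|=O(e^{-\tau}).$$
This conclusion holds robustly, and Lemma 1 finishes the proof. ∎

### C.2 Proof of Theorem 5

Fix a bounded set of initial logits. Since $P$ is bounded, all logits are $O(t)$ at time $t\ge1$. Put $r_t=t^{-(N-n+2)/c}$.

Near $A$, the change from probabilities to logits has bounded Jacobian. For large $t$, the reachable states whose first $n$ coordinates lie within $r_t$ of $A$ therefore have logit volume
$$O\big(t^{N-n}r_t^{\,c}\big)=O(t^{-2}).$$
The flow preserves logit volume, so the corresponding initial conditions satisfy the same bound. The Borel–Cantelli lemma and a countable union over bounded sets give the claim. ∎
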